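\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{problem}{Problem}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Div}{\operatorname{Div}}

\begin{document}
\title{\bf Well-posedness of a dynamic viscoelastic contact problem with arbitrarily large slip-rate dependent friction and wear, and the sharp threshold for uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-12mm}
\begin{center}
\begin{minipage}{5.8in}
{\bf Abstract.}
We study the hyperbolic quasi-variational inequality by which Chen, Huang and Xiao described dynamic viscoelastic contact with friction and wear. We allow the wear and friction coefficients to be arbitrary bounded Lipschitz functions of the slip rate, and we do not truncate the contact pressure. The Rothe method gives a global weak solution for all finite energy data. In three dimensions the energy estimate does not yield uniqueness. We prove that the weak solution is nevertheless unique and stable if the load belongs to $H^{1/4}(0,T;V^*)$ and the initial velocity to $(H,V)_{1/2,2}$. The exponent $1/4$ is sharp: we construct a load lying in $H^\alpha(0,T;V^*)$ for every $\alpha<1/4$ which admits a continuum of solutions. We also obtain an error estimate of first order in time for a fully discrete scheme, under assumptions on the data alone.
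\end{minipage}
\end{center}

\section{Introduction}

A body that slides on a moving foundation loses material. According to Archard's law, the rate of wear is proportional to the product of the contact pressure and the slip rate \cite{SJK}. If the slip rate in this law is replaced by the speed of the foundation, one obtains the condition $-\sigma_\nu=\beta|\dot u_\nu|$ with a prescribed coefficient $\beta$. Quasistatic viscoelastic problems of this kind were analysed in \cite{CHS,CHMS}, and a dynamic problem with wear in \cite{Bartosz}.

Chen, Huang and Xiao \cite{CHX} combined this condition with inertia and Coulomb friction. They were led to a hyperbolic quasi-variational inequality with a functional $j(\dot u,v)$. Their main theorem asserts unique solvability for loads in $H^2(0,T;V^*)$ when $L_j<M_B<2C_j$. Here $M_B$ is the monotonicity constant of the viscosity, and $L_j$, $C_j$ are global Lipschitz constants of $j$. For the contact problem, this confines $\|\beta\|_\infty(1+\|\mu\|_\infty)$ to a bounded interval, where $\mu$ is the coefficient of friction. Since $\beta$ is inversely proportional to Archard's constant, materials that wear slowly are excluded.

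General theories of evolutionary variational--hemivariational inequalities now cover loads in $L^2(0,T;V^*)$ and history-dependent terms; see Han, Mig\'orski and Sofonea \cite{HMS} and Mig\'orski \cite{Mig}. The closest result known to us is that of Taki and Kumar \cite{TK}. Their convex potential depends on the current velocity, and also on a state variable, which we do not consider. They assume a small Lipschitz constant with respect to the velocity, uniform in the velocity, and their solution is local in time when this dependence is present. For normal compliance, and for a prescribed pressure, it is known that inertia and the compactness of the trace can replace smallness assumptions; see Kuttler and Shillor \cite{KS} and Ionescu \cite{Ion}. We use that idea too, and it is enough when $\beta$ and $\mu$ do not depend on the slip rate $s=|\dot u_\tau-v^*|$.

In this paper both coefficients may depend on $s$, as Archard's law and the usual laws of kinetic friction require. The friction bound $\mu(s)\beta(s)|\dot u_\nu|$ then has no global Lipschitz constant at all. In three dimensions the difference of two solutions satisfies a Gronwall inequality with weight $\|\dot u\|_V^4$, whereas the energy controls only the integral of $\|\dot u\|_V^2$. The same gap occurs for the Navier--Stokes equations, and it puts the problem outside the uniqueness theory for locally monotone operators \cite{Liu}. Spatial regularity is not available to close it, because the domain is only Lipschitz and the viscosity is nonlinear with measurable coefficients.

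Our main results are Theorems \ref{thm:main}, \ref{thm:contact} and \ref{thm:non}. We show that a quarter of a time derivative of the load forces \emph{every} weak solution to satisfy $\dot u\in L^4(0,T;V)$, provided that $v_0\in(H,V)_{1/2,2}$. This gives global well-posedness with no restriction on the size of the coefficients or the data. We then show that no smaller exponent suffices, even for a homogeneous isotropic body and arbitrarily small $\beta$ and $\mu$. In particular, this contact law cannot be covered by any theorem that gives uniqueness for all loads in $L^2(0,T;V^*)$.

Three further ideas are borrowed. Iterating fractional time estimates to reach a uniqueness class was done for power-law fluids by Bul\'\i\v cek, Ettwein, Kaplick\'y and Pra\v z\'ak \cite{BEKP}; see also \cite{BKP}. Here the iteration is started by the boundedness of $\beta$ and $\mu$. A self-similar force was used to destroy uniqueness for the Navier--Stokes equations by Albritton, Bru\'e and Colombo \cite{ABC}, following Vishik and Jia--\v Sver\'ak. Our example has the same scaling, but it is built directly from a solution of the heat equation. Finally, the use of convexity to obtain first order convergence of the implicit Euler method goes back to \cite{Rulla,NSV} and the works cited there.

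Section 2 contains the notation and the model. The abstract inequality is solved in Section 3. Section 4 treats the contact problem and the counterexample, and Section 5 the fully discrete scheme.

\section{Preliminaries}

Let $I=[0,T]$, let $X$ be a Banach space and let $0<\alpha<1/2$. The space $H^\alpha(I;X)$ consists of those $\phi\in L^2(I;X)$ for which
$$\int_0^T\ell^{-1-2\alpha}\int_0^{T-\ell}\|\phi(t+\ell)-\phi(t)\|_X^2\,dt\,d\ell<\infty .$$
The scalar Sobolev and Hardy inequalities \cite[Section 1.4.4]{Gris}, applied to $t\mapsto\|\phi(t)\|_X$, show that
\begin{equation}\label{frac}
\phi\in H^\alpha(I;X)\quad\Longrightarrow\quad \phi\in L^{2/(1-2\alpha)}(I;X)\quad\mbox{and}\quad\int_0^Tt^{-2\alpha}\|\phi(t)\|_X^2\,dt<\infty .
\end{equation}

The body occupies a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$. Its boundary $\Gamma$ is the disjoint union of measurable sets $\Gamma_1,\Gamma_2,\Gamma_3$, and $\Gamma_1$ has positive measure. We write $\nu$ for the outer normal, use the subscripts $\nu$ and $\tau$ for normal and tangential components, and denote the symmetric gradient by $\varepsilon(u)$. With $\mathbb S^d$ the space of symmetric matrices, put
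$$H=L^2(\Omega;\mathbb R^d),\qquad Q=L^2(\Omega;\mathbb S^d),\qquad V=\{v\in H^1(\Omega;\mathbb R^d):\ v=0\mbox{ on }\Gamma_1\}.$$
By Korn's inequality, $\|v\|_V=\|\varepsilon(v)\|_Q$ is equivalent to the $H^1$ norm on $V$. As $d\le3$, we have the trace inequalities
\begin{equation}\label{trace}
\|v\|_{L^4(\Gamma)}\le C\|v\|_V,\qquad \|v\|_{L^2(\Gamma)}\le C\|v\|_V^{1/2}\|v\|_H^{1/2}.
\end{equation}

Let $\mathbb A$ and $\mathbb G$ be the viscosity and elasticity operators, $\rho$ the density, $f_0$ the body force, $f_2$ the surface traction and $v^*$ the constant velocity of the foundation. The dependence on $x$ is not displayed.

\begin{problem}\label{P}
Find $u$ and $\sigma$ such that, with $s=|\dot u_\tau-v^*|$,
$$\begin{cases}
\sigma=\mathbb A(\varepsilon(\dot u))+\mathbb G(\varepsilon(u)),\quad \rho\ddot u=\Div\sigma+f_0&\mbox{in }\Omega\times(0,T),\\
u=0\ \mbox{ on }\Gamma_1\times(0,T),\qquad \sigma\nu=f_2&\mbox{on }\Gamma_2\times(0,T),\\
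-\sigma_\nu=\beta(s)|\dot u_\nu|,\quad|\sigma_\tau|\le-\mu(s)\sigma_\nu,\quad\sigma_\tau\cdot(\dot u_\tau-v^*)=\mu(s)\sigma_\nu s&\mbox{on }\Gamma_3\times(0,T),\\
u(0)=u_0,\quad\dot u(0)=v_0&\mbox{in }\Omega.
\end{cases}$$
\end{problem}

Archard's law with constant $k_w$ corresponds to $\beta(s)=1/(k_ws)$, and the simplified law to $\beta=1/(k_w|v^*|)$. Our assumptions admit $\beta(s)=1/(k_w\max\{s,s_0\})$ for every $s_0>0$, which is Archard's law at all slip rates above $s_0$. The singular case $s_0=0$ is not treated.

For $g,v\in V$, write $s_g=|g_\tau-v^*|$ and define
\begin{equation}\label{jdef}
j(g,v)=\int_{\Gamma_3}\beta(s_g)|g_\nu|\big(\mu(s_g)|v_\tau-v^*|+v_\nu\big)\,d\Gamma,\qquad
\langle f(t),v\rangle=\int_\Omega f_0(t)\cdot v\,dx+\int_{\Gamma_2}f_2(t)\cdot v\,d\Gamma .
\end{equation}
The conditions on $\Gamma_3$ imply $-\int_{\Gamma_3}\sigma\nu\cdot(v-\dot u)\,d\Gamma\le j(\dot u,v)-j(\dot u,\dot u)$. Green's formula therefore leads to the following weak form. It is the one in \cite{CHX} when $\beta$ and $\mu$ do not depend on $s$.

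\begin{problem}\label{PV}
Find $u\in H^1(I;V)$ with $\rho\ddot u\in L^2(I;V^*)$, $u(0)=u_0$ and $\dot u(0)=v_0$ such that, for a.e.\ $t\in I$ and all $v\in V$,
$$\langle\rho\ddot u-f,v-\dot u\rangle+\big(\mathbb A(\varepsilon(\dot u))+\mathbb G(\varepsilon(u)),\varepsilon(v-\dot u)\big)_Q+j(\dot u,v)-j(\dot u,\dot u)\ge0 .$$
\end{problem}

\section{Existence and uniqueness for the quasi-variational inequality}

In this section $V$ is any separable reflexive Banach space that is densely and compactly embedded in a Hilbert space $H$, so that $V\subset H\subset V^*$. The norms of $V$ and $V^*$ are $\|\cdot\|$ and $\|\cdot\|_*$, and we set
$$[w]=\|w\|^{1/2}\|w\|_H^{1/2}.$$
Let $\mathbb V=L^2(I;V)$, $\mathbb H=L^2(I;H)$, $\mathbb V^*=L^2(I;V^*)$ and $\mathbb W=\{v\in\mathbb V:\dot v\in\mathbb V^*\}$. The space $\mathbb W$ is embedded continuously in $C(I;H)$ and compactly in $\mathbb H$, and $\frac d{dt}\|v\|_H^2=2\langle\dot v,v\rangle$ for $v\in\mathbb W$ \cite[Chapter 7]{Roub}.

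We are given $A,B:V\to V^*$, $j:V\times V\to\mathbb R$ and data $f\in\mathbb V^*$, $u_0\in V$, $v_0\in H$.

\begin{problem}\label{VI}
Find $u\in\mathbb V$ with $\dot u\in\mathbb W$, $u(0)=u_0$ and $\dot u(0)=v_0$ such that
$$\langle\ddot u+Au+B\dot u-f,z-\dot u\rangle+j(\dot u,z)-j(\dot u,\dot u)\ge0\qquad\forall z\in V,\ \mbox{a.e. }t\in I.$$
\end{problem}

Write $J(g_1,g_2;v_1,v_2)=j(g_1,v_2)+j(g_2,v_1)-j(g_1,v_1)-j(g_2,v_2)$. The following hypotheses are in force throughout this section.
\begin{itemize}
\item[\textbf{H}(1)] $B$ is Lipschitz continuous, and $\langle Bv_1-Bv_2,v_1-v_2\rangle\ge M_B\|v_1-v_2\|^2$ with $M_B>0$.
\item[\textbf{H}(2)] $A$ is Lipschitz continuous with constant $L_A$.
\item[\textbf{H}(3)] $j(g,\cdot)$ is convex for every $g\in V$, and $j(0,\cdot)$ is Lipschitz continuous.
\item[\textbf{H}(4)] There are $L_j\in[0,M_B)$ and $K_0,K_1\ge0$ such that, for all $g_1,g_2,v_1,v_2\in V$,
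\begin{align*}
J(g_1,g_2;v_1,v_2)\le{}&L_j\|g_1-g_2\|\|v_1-v_2\|\\
&+\Big(K_0\|g_1-g_2\|+K_1\|g_1\|\min\{1,\|g_1-g_2\|\}\Big)[v_1-v_2].
\end{align*}
\end{itemize}

\begin{remark}
The hypotheses of \cite[Theorem 3.1]{CHX} imply \textbf{H}(1)--\textbf{H}(4) with $K_0=K_1=0$. We do not require $M_B<2C_j$, nor that $A$ be linear, symmetric or coercive. The constants $K_0$ and $K_1$ are unrestricted, and the functional \eqref{jdef} will satisfy \textbf{H}(4) with $L_j=0$.
\end{remark}

Subtracting $j(g,0)$ from $j(g,v)$ changes neither the problem nor the hypotheses, so we assume $j(g,0)=0$. Exchanging $v_1$ and $v_2$ shows that \textbf{H}(4) bounds $|J|$. The choices $g_1=0$ and $v_2=0$ then give, respectively,
\begin{equation}\label{jlip}
\begin{aligned}
|j(g,v_1)-j(g,v_2)|&\le C(1+\|g\|)\|v_1-v_2\|,\\
|j(g_1,v)-j(g_2,v)|&\le C(1+\|g_1\|)\|g_1-g_2\|\|v\|.
\end{aligned}
\end{equation}
In particular $j$ is continuous. Let $\mathcal M(v)=Bv+\partial_2j(v,v)$, where $\partial_2$ is the convex subdifferential in the second variable. The set $\mathcal M(v)$ is nonempty, closed and convex, and
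\begin{equation}\label{growth}
\|\eta\|_*\le C(1+\|v\|)\qquad\forall\eta\in\mathcal M(v).
\end{equation}
The inequality in Problem \ref{VI} says that $f-\ddot u-Au\in\mathcal M(\dot u)$. We put $m=(M_B-L_j)/2$.

\begin{lemma}\label{lem:key}
Let $q\in[2/3,2]$, $v_i\in V$, $\eta_i\in\mathcal M(v_i)$ and $w=v_1-v_2$. Then
\begin{align*}
\langle\eta_1-\eta_2,w\rangle&\ge\langle Bv_1-Bv_2,w\rangle-J(v_1,v_2;v_1,v_2)\\
&\ge m\|w\|^2-C\|w\|_H^2-C\big(K_1^2\|v_1\|^2\|w\|_H\big)^q,
\end{align*}
where $C$ depends only on $m$, $K_0$ and $q$.
\end{lemma}
\begin{proof}
The first inequality is the sum of two subgradient inequalities. For the second, use $\min\{1,\|w\|\}\le\|w\|^\theta$ with $\theta=3/2-1/q\in[0,1]$. This gives
$$J(v_1,v_2;v_1,v_2)\le L_j\|w\|^2+K_0\|w\|^{3/2}\|w\|_H^{1/2}+\|w\|^{2-1/q}\big(K_1^2\|v_1\|^2\|w\|_H\big)^{1/2}.$$
Apply Young's inequality to the last two terms, with the pairs of exponents $(4/3,4)$ and $(2q/(2q-1),2q)$, so that each contributes $\frac m2\|w\|^2$.
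\end{proof}

We construct solutions by the Rothe method. Let $\tau=T/N$, $t_k=k\tau$, $f^k=\tau^{-1}\int_{t_{k-1}}^{t_k}f\,dt$ and $\delta v^k=(v^k-v^{k-1})/\tau$. Take $u^0=u_0$, and choose $v^0=v^0_\tau\in V$ such that $v_\tau^0\to v_0$ in $H$ and $\tau\|v_\tau^0\|^2$ stays bounded.

\begin{problem}\label{Rothe}
Find $v^1,\dots,v^N\in V$ such that, with $u^k=u^{k-1}+\tau v^k$,
\begin{equation}\label{scheme}
\langle\delta v^k+Au^k+Bv^k-f^k,z-v^k\rangle+j(v^k,z)-j(v^k,v^k)\ge0
\end{equation}
for all $z\in V$ and $k=1,\dots,N$.
\end{problem}

\begin{lemma}\label{lem:Rothe}
There are $\tau_0,C>0$ such that Problem \ref{Rothe} is solvable for $\tau<\tau_0$, and each solution satisfies
$$\max_k\|v^k\|_H^2+\sum_{k=1}^N\|v^k-v^{k-1}\|_H^2+\tau\sum_{k=1}^N\big(\|v^k\|^2+\|\delta v^k\|_*^2\big)\le C.$$
\end{lemma}
\begin{proof}
The $k$th step reads $\mathcal T(v^k)\ni f^k+v^{k-1}/\tau$, where $\mathcal T(v)=v/\tau+A(u^{k-1}+\tau v)+\mathcal M(v)$. This operator is bounded and has nonempty closed convex values. For small $\tau$ and $\zeta_i\in\mathcal T(v_i)$, Lemma \ref{lem:key} gives
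$$\langle\zeta_1-\zeta_2,v_1-v_2\rangle\ge\tfrac m2\|v_1-v_2\|^2-CK_1^4\|v_1\|^4\|v_1-v_2\|_H^2 .$$
Taking $v_1=0$ shows that $\mathcal T$ is coercive. Suppose that $z_n\rightharpoonup z$ in $V$, $\zeta_n\in\mathcal T(z_n)$ and $\limsup\langle\zeta_n,z_n-z\rangle\le0$. Since $z_n\to z$ in $H$, the same inequality with $v_1=z$ gives $z_n\to z$ in $V$. By the continuity of $A$, $B$ and $j$, every weak cluster point of $(\zeta_n)$ lies in $\mathcal T(z)$. Thus $\mathcal T$ is pseudomonotone. A bounded coercive pseudomonotone operator on a reflexive space is surjective \cite{BH}, so $v^k$ exists.

Lemma \ref{lem:key} with $v_1=0$ also gives $\langle\eta,v\rangle\ge\frac m2\|v\|^2-C\|v\|_H^2-C$ for $\eta\in\mathcal M(v)$. Testing the inclusion with $2\tau v^k$, we find
$$\|v^k\|_H^2-\|v^{k-1}\|_H^2+\|v^k-v^{k-1}\|_H^2+\tfrac m2\tau\|v^k\|^2\le C\tau\big(1+\|v^k\|_H^2+\|u^k\|^2+\|f^k\|_*^2\big).$$
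Here $\|u^k\|^2\le2\|u_0\|^2+2T\tau\sum_{i=1}^k\|v^i\|^2$. The discrete Gronwall lemma bounds all the required terms except the one with $\delta v^k$. That term is then bounded by the inclusion and \eqref{growth}.
\end{proof}

Let $u_\tau,v_\tau$ be the piecewise affine interpolants of $(u^k),(v^k)$. Let $\tilde u_\tau,\tilde v_\tau,\tilde f_\tau$ equal $u^k,v^k,f^k$ on $(t_{k-1},t_k]$.

\begin{lemma}\label{lem:conv}
Every sequence $\tau\to0$ has a subsequence along which
\begin{equation}\label{conv}
u_\tau\to u\ \mbox{ in }H^1(I;V),\qquad v_\tau\to\dot u\ \mbox{ in }C(I;H),
\end{equation}
where $u$ solves Problem \ref{VI}.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:Rothe}, $v_\tau$ is bounded in $\mathbb W$, $\tilde v_\tau=\dot u_\tau$ is bounded in $\mathbb V$, and
$$\|v_\tau-\tilde v_\tau\|_{\mathbb H}+\|u_\tau-\tilde u_\tau\|_{L^\infty(I;V)}\le C\tau^{1/2}.$$
Along a subsequence, $v_\tau\rightharpoonup v$ in $\mathbb W$ with $v(0)=v_0$, and $w_\tau=\tilde v_\tau-v$ tends to zero weakly in $\mathbb V$ and strongly in $\mathbb H$. Put $u(t)=u_0+\int_0^tv$.

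Take $z=v(t)$ in \eqref{scheme}. Use $(\dot v_\tau,\tilde v_\tau-v_\tau)_H\ge0$ and the second inequality of Lemma \ref{lem:key} with $v_1=v$, $v_2=\tilde v_\tau$ and $q=2/3$. The result is
\begin{equation}\label{cv}
\frac12\frac d{dt}\|v_\tau-v\|_H^2+m\|w_\tau\|^2\le L_A\|u_\tau-u\|\|w_\tau\|+a_\tau+b_\tau,
\end{equation}
where
\begin{align*}
a_\tau&=C\|w_\tau\|_H^2+C\|v\|^{4/3}\|w_\tau\|_H^{2/3}+\big(\|\tilde f_\tau-f\|_*+C\tau^{1/2}\big)\|w_\tau\|,\\
b_\tau&=-\langle\dot v,v_\tau-v\rangle+\langle f-Au-Bv,w_\tau\rangle+j(v,v)-j(v,\tilde v_\tau).
\end{align*}
H\"older's inequality gives $a_\tau\to0$ in $L^1(I)$. The functional $z\mapsto\int_0^tj(v,z)$ is convex and continuous on $\mathbb V$, hence weakly lower semicontinuous. Therefore $\limsup\int_0^tb_\tau\le0$ for each $t$. Moreover, $|b_\tau|$ is at most the product of a fixed function in $L^2(I)$ and a function bounded in $L^2(I)$. The primitives of $b_\tau$ are thus equicontinuous, and $\max_t\int_0^tb_\tau\to0$. Since $\|u_\tau(t)-u(t)\|^2\le T\int_0^t\|w_\tau\|^2$, Gronwall's lemma turns \eqref{cv} into \eqref{conv}.

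Now insert any $z\in\mathbb V$ in \eqref{scheme} and integrate in time. We may pass to the limit because $\tilde v_\tau\to v$ in $\mathbb V$, $\dot v_\tau\rightharpoonup\dot v$ in $\mathbb V^*$, and $j$ is continuous with quadratic growth. Finally, let $z$ be constant on an arbitrary measurable subset of $I$ and equal to $v$ elsewhere. As $V$ is separable, this gives the pointwise inequality.
\end{proof}

For two solutions $u_1,u_2$ on $[0,T']\subset I$ with loads $f_1,f_2$, put $w=\dot u_1-\dot u_2$ and
\begin{align*}
E(u_1,u_2)^2&=\max_{[0,T']}\|w\|_H^2+\int_0^{T'}\|w\|^2dt,\\
D(u_1,u_2)^2&=\|u_1(0)-u_2(0)\|^2+\|w(0)\|_H^2+\int_0^{T'}\|f_1-f_2\|_*^2\,dt.
\end{align*}

\begin{lemma}\label{lem:stab}
For $q\in[2/3,2]$, and with constants independent of $T'$ and of the two solutions,
\begin{align}
E^2&\le CD^2+C\int_0^{T'}\big(K_1^2\|\dot u_1\|^2\|w\|_H\big)^q\,dt,\label{stab1}\\
E^2&\le CD^2\exp\Big(C\int_0^{T'}K_1^4\|\dot u_1\|^4\,dt\Big).\label{stab2}
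\end{align}
In \eqref{stab2} the integral is assumed to be finite.
\end{lemma}
\begin{proof}
Subtract the two inclusions and test with $w$. Lemma \ref{lem:key} and Young's inequality give
\begin{equation}\label{diff}
\frac d{dt}\|w\|_H^2+m\|w\|^2\le C\Big(\|w\|_H^2+\|u_1-u_2\|^2+\|f_1-f_2\|_*^2+\big(K_1^2\|\dot u_1\|^2\|w\|_H\big)^q\Big).
\end{equation}
We have $\|u_1(t)-u_2(t)\|^2\le2D^2+2T\int_0^t\|w\|^2$. Apply Gronwall's lemma to $\|w(t)\|_H^2+m\int_0^t\|w\|^2$. Treating the last term of \eqref{diff} as a source gives \eqref{stab1}. Taking $q=2$ and including it in the Gronwall weight gives \eqref{stab2}.
\end{proof}

The next lemma is the central step. It applies to every solution, however it was obtained. Let
$$\mathcal K(r,v_0)=\inf_{z\in V}\big(\|v_0-z\|_H+r\|z\|\big),\qquad V_{1/2}=\Big\{v_0\in H:\int_0^1r^{-2}\mathcal K(r,v_0)^2\,dr<\infty\Big\}.$$
Thus $V_{1/2}$ is the real interpolation space $(H,V)_{1/2,2}$, and it contains $V$.

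\begin{lemma}\label{lem:reg}
If $f\in H^{1/4}(I;V^*)$ and $v_0\in V_{1/2}$, then every solution of Problem \ref{VI} satisfies $\dot u\in H^{1/4}(I;V)\subset L^4(I;V)$.
\end{lemma}
\begin{proof}
Write $v=\dot u$. For $0<\ell<T$, the function $u(\cdot+\ell)$ is a solution on $[0,T-\ell]$ with load $f(\cdot+\ell)$. Let $E(\ell)$, $D(\ell)$ and $w$ refer to the pair $u_1=u$, $u_2=u(\cdot+\ell)$. Constants may depend on $u$ but not on $\ell$.

\emph{Step 1: the data.} Let $z\in V$ and $\zeta\in\mathcal M(z)$. By Lemma \ref{lem:key} with $v_1=z$,
\begin{equation}\label{layer}
\frac12\frac d{dt}\|v-z\|_H^2+m\|v-z\|^2\le C\|v-z\|_H^2+C\big(\|z\|^2\|v-z\|_H\big)^q+\langle f-Au-\zeta,v-z\rangle .
\end{equation}
Take $q=2/3$ and use $(a^2b)^{2/3}\le a^2+b^2$ together with \eqref{growth}. With $C$ independent of $z$, we obtain
$$\frac d{dt}\|v-z\|_H^2\le C\big(\|v-z\|_H^2+1+\|z\|^2+\|f\|_*^2\big).$$
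Apply Gronwall's lemma on $[0,\ell]$ and minimize over $z$ to bound $\|v(\ell)-v_0\|_H$. Since also $\|u(\ell)-u_0\|^2\le C\ell$, we get
$$D(\ell)^2\le C\Big(\ell+\mathcal K(\sqrt\ell,v_0)^2+\int_0^\ell\|f\|_*^2\,dt+\int_0^{T-\ell}\|f(t+\ell)-f(t)\|_*^2\,dt\Big).$$
The assumptions on the data, with the Hardy inequality in \eqref{frac} for the third term, imply
\begin{equation}\label{Dint}
\int_0^T\ell^{-3/2}D(\ell)^2\,d\ell<\infty .
\end{equation}

\emph{Step 2: integrability gives differentiability.} Let $q\in[2/3,2)$ and suppose that $v\in L^{4q/(2-q)}(I;V)$. Because $\dot v\in\mathbb V^*$,
$$\int_0^{T-\ell}\|w\|_H^2\,dt\le\int_0^{T-\ell}\|w\|_*\|w\|\,dt\le\ell\|\dot v\|_{\mathbb V^*}E(\ell).$$
H\"older's inequality with exponents $2/(2-q)$ and $2/q$ in \eqref{stab1} yields
$$E(\ell)^2\le CD(\ell)^2+C\big(\ell E(\ell)\big)^{q/2}.$$
By Young's inequality,
\begin{equation}\label{gain}
E(\ell)\le C\big(D(\ell)+\ell^{q/(4-q)}\big).
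\end{equation}

\emph{Step 3: two iterations.} Since $v\in L^2(I;V)$, we may take $q=2/3$, and the exponent in \eqref{gain} is $1/5$. As $1/5>1/6$, \eqref{Dint} gives $v\in H^{1/6}(I;V)$, and \eqref{frac} gives $v\in L^3(I;V)$. Now we may take $q=6/7$, and the exponent is $3/11$. As $3/11>1/4$, \eqref{Dint} gives $v\in H^{1/4}(I;V)$, which lies in $L^4(I;V)$ by \eqref{frac}.
\end{proof}

\begin{theorem}\label{thm:main}
Assume \textbf{H}(1)--\textbf{H}(4), and let $T>0$, $f\in\mathbb V^*$, $u_0\in V$ and $v_0\in H$.
\begin{itemize}
\item[(a)] Problem \ref{VI} has a solution $u$.
\item[(b)] Suppose that $f\in H^{1/4}(I;V^*)$ and $v_0\in V_{1/2}$, or else that $K_1=0$. Then $u$ is unique, and \eqref{conv} holds for the whole family of Rothe approximations. There is a constant $C$ such that
$$E(u,u_2)\le C\,D(u,u_2)$$
for every solution $u_2$ with arbitrary data in $\mathbb V^*\times V\times H$.
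\item[(c)] If, in addition to the assumption in (b), $f\in H^1(I;V^*)$, then $t\ddot u\in L^\infty(I;H)\cap L^2(I;V)$. If moreover
\begin{equation}\label{comp}
v_0\in V\quad\mbox{and}\quad f(0)-Au_0-a_0\in\mathcal M(v_0)\ \mbox{ for some }a_0\in H,
\end{equation}
then $\ddot u\in L^\infty(I;H)\cap L^2(I;V)$, and hence $\dot u\in C(I;V)$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) is Lemma \ref{lem:conv}. In part (b), the integral in \eqref{stab2} with $u_1=u$ is finite, by Lemma \ref{lem:reg} or because $K_1=0$. This proves the stability estimate and uniqueness. Uniqueness and Lemma \ref{lem:conv} give convergence of the whole family.

For (c), take again $u_1=u$ and $u_2=u(\cdot+\ell)$, and write $v=\dot u$. Multiply \eqref{diff} with $q=2$ by $t^2$, and use $2t\|w\|_H^2\le\frac m2t^2\|w\|^2+C\|w\|_*^2$. This gives
$$\frac d{dt}\big(t^2\|w\|_H^2\big)+\frac m2t^2\|w\|^2\le C\big(1+K_1^4\|v\|^4\big)t^2\|w\|_H^2+C\big(\|w\|_*^2+\|u_1-u_2\|^2+\|f_1-f_2\|_*^2\big).$$
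The last bracket has integral $O(\ell^2)$. By Gronwall's lemma, $tw/\ell$ is bounded in $L^\infty(0,T-\ell;H)\cap L^2(0,T-\ell;V)$. Letting $\ell\to0$ proves the first claim.

Under \eqref{comp}, use \eqref{layer} with $q=2$, $z=v_0$ and $\zeta=f(0)-Au_0-a_0$. We have $\|f(t)-f(0)\|_*+\|u(t)-u_0\|\le Ct^{1/2}$, and $v$ is bounded in $H$. Hence
$$\frac d{dt}\|v-v_0\|_H^2+m\|v-v_0\|^2\le C\big(\|v-v_0\|_H+t\big).$$
So $S=\max_{[0,\ell]}\|v-v_0\|_H$ satisfies $S^2\le C(\ell S+\ell^2)$. It follows that $S\le C\ell$ and $\int_0^\ell\|v-v_0\|^2\le C\ell^2$, and then $\|u(\ell)-u_0\|\le C\ell$. Thus $D(\ell)\le C\ell$, and \eqref{stab2} gives $E(\ell)\le C\ell$. This proves the second claim.
\end{proof}

\begin{remark}
(a) The condition $L_j<M_B$ cannot be relaxed to $L_j\le M_B$. Take $V=H_0^1(0,1)$, $H=L^2(0,1)$, $A=B=-\partial_x^2$ and $j(g,v)=-\langle Bg,v\rangle$. The problem becomes the wave equation. For $f=0$, $v_0=0$ and $u_0\notin H^2(0,1)$, its solution has $\dot u\notin\mathbb V$.

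(b) The statement of \cite[Theorem 3.1]{CHX} includes $\ddot u\in C(I;V)$. We do not claim this, because it can fail. Take $V=H=\mathbb R$, $T=1$, $Au=u$, $Bv=\frac32v$, $f=\frac32$ and $j(g,v)=|g|(|v-1|-1)$, so that $L_j=C_j=1$. Let $u_0=0$ and $v_0=\frac54$. Then $\ddot u\le-1$ until $\dot u$ reaches $1$, which happens by time $\frac14$. Afterwards $\ddot u=0$ for as long as $u\le1$.
\end{remark}

\section{Solutions of the dynamic contact problem}

We make the following assumptions, with constants independent of $x$ and all functions measurable in $x$:
\begin{equation}\label{ass}
\begin{cases}
\mathbb A(x,\cdot),\ \mathbb G(x,\cdot):\mathbb S^d\to\mathbb S^d\mbox{ are Lipschitz continuous, and }\mathbb A(\cdot,0),\ \mathbb G(\cdot,0)\in Q;\\
(\mathbb A(x,\varepsilon_1)-\mathbb A(x,\varepsilon_2)):(\varepsilon_1-\varepsilon_2)\ge M_{\mathbb A}|\varepsilon_1-\varepsilon_2|^2\mbox{ with }M_{\mathbb A}>0;\\
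\beta(x,\cdot),\ \mu(x,\cdot):[0,\infty)\to[0,\infty)\mbox{ are bounded and Lipschitz continuous};\\
\rho\in L^\infty(\Omega),\quad\rho\ge\rho^*>0.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:contact}
Assume \eqref{ass}. For all $T>0$, $f\in L^2(I;V^*)$, $u_0\in V$ and $v_0\in H$, Problem \ref{PV} has a solution. It is unique, and satisfies the stability estimate of Theorem \ref{thm:main}(b), in each of the following cases:
\begin{itemize}
\item[(i)] $f\in H^{1/4}(I;V^*)$ and $v_0\in V_{1/2}$;
\item[(ii)] $\beta$ and $\mu$ do not depend on the slip rate;
\item[(iii)] $d=2$.
\end{itemize}
In cases (i) and (ii), Theorem \ref{thm:main}(c) applies as well.
\end{theorem}
\begin{proof}
Give $H$ the equivalent inner product $\int_\Omega\rho\,u\cdot v\,dx$. Define $\langle Bu,v\rangle=(\mathbb A(\varepsilon(u)),\varepsilon(v))_Q$ and $\langle Au,v\rangle=(\mathbb G(\varepsilon(u)),\varepsilon(v))_Q$. Then Problem \ref{PV} is Problem \ref{VI}, and \textbf{H}(1)--\textbf{H}(3) hold.

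Each of the functions $\phi=\beta$ and $\phi=\beta\mu$ satisfies $|\phi(s_1)-\phi(s_2)|\le c_1\min\{1,|s_1-s_2|\}$, where $c_1=0$ in case (ii). Consequently
$$\big|\phi(s_{g_1})|g_{1\nu}|-\phi(s_{g_2})|g_{2\nu}|\big|\le c_0|g_1-g_2|+c_1|g_1|\min\{1,|g_1-g_2|\}$$
on $\Gamma_3$, and so
\begin{equation}\label{Jc}
J(g_1,g_2;v_1,v_2)\le2\int_{\Gamma_3}\big(c_0|g_1-g_2|+c_1|g_1|\min\{1,|g_1-g_2|\}\big)|v_1-v_2|\,d\Gamma .
\end{equation}
By \eqref{trace}, the $L^4(\Gamma_3)$ norm of $\min\{1,|g_1-g_2|\}$ is at most $C\min\{1,\|g_1-g_2\|\}$. H\"older's inequality with exponents $4,4,2$ and \eqref{trace} now give \textbf{H}(4) with $L_j=0$, $K_0=Cc_0$ and $K_1=Cc_1$. Everything except (iii) follows from Theorem \ref{thm:main}.

If $d=2$, the $W^{1,1}$ trace theorem applied to $|w|^4$ and the Gagliardo--Nirenberg inequality give $\|w\|_{L^4(\Gamma)}^4\le C\|w\|_{L^6(\Omega)}^3\|w\|\le C\|w\|_H\|w\|^3$. With $w=v_1-v_2$, \eqref{Jc} then yields
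$$J(v_1,v_2;v_1,v_2)\le C(1+[v_1])\|w\|^{3/2}\|w\|_H^{1/2}\le m\|w\|^2+C\big(1+\|v_1\|_H^2\|v_1\|^2\big)\|w\|_H^2 .$$
The weight $\|v_1\|_H^2\|v_1\|^2$ is integrable in time whenever $v_1\in\mathbb W$. The proof of \eqref{stab2} with this weight gives (iii).
\end{proof}

We now show that the exponent $1/4$ cannot be lowered in Theorem \ref{thm:contact}, and hence not in Theorem \ref{thm:main}.

\begin{theorem}\label{thm:non}
Let $\Omega=\{x\in\mathbb R^3:|x|<1,\ x_3>0\}$. Let $\Gamma_3$ be the flat part of its boundary, $\Gamma_1$ the curved part and $\Gamma_2=\emptyset$. Let $v^*$ be any vector with $v_3^*=0$, let $\beta_0,\mu_0>0$ be arbitrary, and take
$$\rho=1,\qquad\mathbb A(\varepsilon)=\mathbb G(\varepsilon)=2\varepsilon,\qquad\beta(s)=\beta_0,\qquad\mu(s)=\mu_0(2-\min\{s,1\}).$$
There are $T>0$, a smooth $v_0\in V$ and a body force
$$f_0\in L^1(I;H)\cap\bigcap_{0<\alpha<1/4}H^\alpha(I;V^*)$$
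for which Problem \ref{PV} with $u_0=0$ has a continuum of solutions.
\end{theorem}
\begin{proof}
We first construct a torsional motion $W$ that starts from rest and is driven only by a traction on $\Gamma_3$. We then choose the contact pressure so that the weakening of friction supplies exactly this traction.

For a function of space and time, write $F\in S^a_M$ if $F$ is of class $C^M$ up to the spatial boundary for $t>0$ and
$$|\partial_t^k\partial^\gamma F|\le Ct^{a-k-|\gamma|/2}\qquad\mbox{for }k+|\gamma|\le M,$$
where $\partial^\gamma$ denotes spatial derivatives. Throughout, $t\le T\le1/16$ and $n=10$.

\emph{Step 1: a solution of the heat equation in five dimensions.} Write $X=(y,z)\in\mathbb R^4\times\mathbb R$, and let $G$ be the heat kernel of $\mathbb R^5$. Fix a smooth radial function $\Psi\ge0$ on $\mathbb R^4$, not identically zero and supported in $\{1/2\le|y|\le1\}$. Put
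$$\psi(y,t)=t^n\Psi(y/\sqrt t),\qquad\Phi(X,t)=2\int_0^t\!\!\int_{\mathbb R^4}G(y-y',z,t-s)\psi(y',s)\,dy'ds .$$
This is the solution of the heat equation in $\{z>0\}$ with zero initial value and $-\partial_z\Phi=\psi$ on $\{z=0\}$. By scaling, $\Phi(X,t)=t^{n+1/2}\Phi_1(X/\sqrt t)$. The profile $\Phi_1$ is positive and smooth on $\{z\ge0\}$, and all its derivatives decay at infinity.

The function $\Phi$ is radial in $y$ and even in $z$. On the sphere $|X|=1$, which stays away from the support of $\psi$, it is smooth and vanishes to infinite order at $t=0$. Let $\Lambda$ solve the heat equation in the unit ball with these boundary values and zero initial value. All compatibility conditions hold, so $\Lambda$ is smooth on the closed cylinder and vanishes to infinite order at $t=0$. It is also radial in $y$ and even in $z$. Hence $\phi=\Phi-\Lambda$ solves the heat equation in the upper half ball, and
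$$\phi\in S_4^{n+1/2},\qquad\phi=0\ \mbox{ on }|X|=1,\qquad-\partial_z\phi=\psi\ \mbox{ on }z=0 .$$

\emph{Step 2: passage to the Kelvin--Voigt equation.} Define
$$\kappa(t,s)=e^{2s-t}\sum_{i=0}^\infty\frac{(-s(t-s))^i}{(i!)^2},\qquad(\mathcal RF)(t)=\int_0^t\kappa(t,s)F(s)\,ds .$$
Then $\kappa(t,t)=e^t$, and $\kappa\ge1/2$ for $0\le s\le t\le T$. Also
\begin{equation}\label{ker}
\kappa_{tt}+\kappa_{ts}+\kappa_s=0 .
\end{equation}
Indeed, in the variables $a=t-s$ and $b=s$ we have $\kappa=e^{b-a}\Sigma$ with $\Sigma=\sum_i(-ab)^i/(i!)^2$, and the left side of \eqref{ker} equals $e^{b-a}(\Sigma_{ab}+\Sigma)=0$. The substitution $s=\theta t$ shows that both $\mathcal R$ and $\int_0^t$ map $S_4^a$ into $S_4^{a+1}$ for $a\ge2$.

Let $U=\mathcal R\phi\in S_4^{n+3/2}$. Using $\Delta\phi=\phi_t$, $\phi(0)=0$ and one integration by parts in $s$, we find
\begin{align*}
U_{tt}&=e^t(\phi_t+\phi)+\kappa_t(t,t)\phi+\int_0^t\kappa_{tt}\,\phi\,ds,\\
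\Delta(U_t+U)&=e^t(\phi_t+\phi)+\kappa_t(t,t)\phi-\int_0^t(\kappa_{ts}+\kappa_s)\,\phi\,ds .
\end{align*}
These agree by \eqref{ker}. Integration in time gives
\begin{equation}\label{Ueq}
U_t=\Delta\Big(U+\int_0^tU\Big),\qquad-\partial_z\Big(U+\int_0^tU\Big)\Big|_{z=0}=\Theta:=\mathcal R\psi+\int_0^t\mathcal R\psi .
\end{equation}
The function $\Theta\in S_4^{n+1}$ is nonnegative and supported in $\{|y|\le\sqrt t\}$. For $z=0$ and $|y|\le2\sqrt t$, the positivity of $\Phi_1$ gives
$$U\ge\frac12\int_{t/2}^t\Phi\,ds-Ct^{n+2}\ge c\,t^{n+3/2},\qquad c>0,$$
once $T$ is small. We also take $T$ so small that $|U|\le1$. Define $p=\Theta/(\mu_0U)$ on this part of $\{z=0\}$, and $p=0$ on the rest. Then $p\ge0$ and $p\in S_4^{-1/2}$.

\emph{Step 3: the torsional motion.} Regard the functions above as functions of $x\in\overline\Omega$ by setting $y=(x_1,x_2,0,0)$ and $z=x_3$. Let $r=|y|$, $x^\perp=(-x_2,x_1,0)$ and $\mathbf e=x^\perp/r$. Because $\Psi$ vanishes near the origin, $\psi\mathbf e\in S_4^n$. Hence $\Theta\mathbf e\in S_4^{n+1}$ and $p\mathbf e\in S_4^{-1/2}$.

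For a function $F(r,z)$ we have $\operatorname{div}(Fx^\perp)=0$ and
$$2\varepsilon(Fx^\perp)=\nabla F\otimes x^\perp+x^\perp\otimes\nabla F,\qquad\Div2\varepsilon(Fx^\perp)=\Big(F_{rr}+\frac3rF_r+F_{zz}\Big)x^\perp .$$
The last bracket is the Laplacian of $\mathbb R^5$ acting on a function radial in $y$. By \eqref{Ueq}, the nonzero field $W=x^\perp\int_0^tU$ therefore satisfies
\begin{equation}\label{Weq}
\begin{cases}
\ddot W=\Div2\varepsilon(\dot W+W)\ \mbox{ in }\Omega,\qquad W=0\ \mbox{ on }\Gamma_1,\qquad W(0)=\dot W(0)=0,\\
\dot W=rU\mathbf e,\qquad2\varepsilon(\dot W+W)\nu=\Theta x^\perp=\mu_0\,p\,rU\mathbf e\quad\mbox{on }\Gamma_3 .
\end{cases}
\end{equation}

\emph{Step 4: a motion with contact pressure $p$.} On $\Gamma_3$ we have $\nu=(0,0,-1)$. Put $b=-p/\beta_0$ and $\eta=-p\nu-2\mu_0p\mathbf e$; these are functions of $(x_1,x_2,t)$. Choose $\chi\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$, and set
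$$Y=\chi(x_3/\sqrt t)\,(-x_3\partial_1b,\,-x_3\partial_2b,\,b),\qquad Z=-\chi(x_3/\sqrt t)\,x_3\,(\eta_1,\eta_2,\eta_3/2),\qquad v_0=\chi(|x|)v^*.$$
The fields $Y$ and $Z$ belong to $S_3^{-1/2}$ and are supported in $\{|x|\le\sqrt{2t}\}$. On $\Gamma_3$,
$$Y=(p/\beta_0)\nu,\qquad Z=0,\qquad\varepsilon(Y)\nu=\varepsilon(v_0)\nu=0,\qquad2\varepsilon(Z)\nu=\eta .$$
Define
$$\bar u(t)=tv_0+\int_0^t\big(Y(s)+e^{s-t}Z(s)\big)\,ds,\qquad f_0=\ddot{\bar u}-\Div2\varepsilon(\dot{\bar u}+\bar u).$$
Then $\dot{\bar u}+\bar u=(1+t)v_0+Y+\int_0^tY+Z$. On $\Gamma_3$, the motion $\bar u$ thus has traction $\eta$ and normal velocity $p/\beta_0$, and its tangential velocity is $v^*$ wherever $p\ne0$.

A function in $S_0^a$ supported in $\{|x|\le\sqrt{2t}\}$ has $L^q(\Omega)$ norm at most $Ct^{a+3/(2q)}$. Consequently $\bar u(t),\dot{\bar u}(t)\in H^2(\Omega;\mathbb R^3)$ for $t>0$, and
\begin{gather*}
\|\dot{\bar u}(t)-v_0\|_H\le Ct^{1/4},\qquad\|\dot{\bar u}(t)\|+\|\ddot{\bar u}(t)\|_{L^{6/5}}+\|f_0(t)\|_{L^{6/5}}\le Ct^{-1/4},\\
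\|f_0(t)\|_H\le Ct^{-3/4},\qquad\|\dot f_0(t)\|_{L^{6/5}}\le Ct^{-5/4}.
\end{gather*}
Since $L^{6/5}(\Omega;\mathbb R^3)\subset V^*$, we get $\dot{\bar u}\in\mathbb W$, $\dot{\bar u}(0)=v_0$ and $f_0\in L^1(I;H)\cap\mathbb V^*$. Furthermore,
$$\int_0^{T-\ell}\|f_0(t+\ell)-f_0(t)\|_*^2\,dt\le C\int_0^{2\ell}t^{-1/2}dt+C\ell^2\int_\ell^\infty t^{-5/2}dt\le C\ell^{1/2}.$$
So $f_0\in H^\alpha(I;V^*)$ for every $\alpha<1/4$.

\emph{Step 5: the solutions.} For $\lambda\in[0,1]$, let $u=\bar u+\lambda W$. By \eqref{Weq}, $u$ satisfies the equation of motion with the force $f_0$, the condition on $\Gamma_1$ and the initial conditions. On $\Gamma_3$ we have $-\sigma_\nu=p=\beta_0|\dot u_\nu|$. Where $p=0$, the traction vanishes and the friction law holds trivially. Where $p>0$, we have $\dot u_\tau-v^*=s\mathbf e$ with $s=\lambda rU\in[0,1]$, and
$$\sigma_\tau=-\mu_0(2-\lambda rU)\,p\,\mathbf e=-\mu(s)\,p\,\mathbf e .$$
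Thus $u$ solves Problem \ref{P}, and by Green's formula also Problem \ref{PV}. Different values of $\lambda$ give different solutions.
\end{proof}

\section{Fully discrete approximation and error estimate}

Error estimates of optimal order for dynamic contact problems are usually derived from assumed regularity of the solution; see, for example, \cite{XCHX}. The regularity proved in Theorem \ref{thm:main}(c) turns out to be enough for first order in time. We return to the setting of Section 3. Let $V^h$ be a closed subspace of $V$, for instance a finite element space or $V$ itself.

\begin{problem}\label{FD}
Given $u^0,v^0\in V^h$, find $v^1,\dots,v^N\in V^h$ such that, with $u^k=u^{k-1}+\tau v^k$, inequality \eqref{scheme} holds for all $z\in V^h$ and $k=1,\dots,N$.
\end{problem}

The surjectivity argument in Lemma \ref{lem:Rothe}, carried out in $V^h$, gives a solution for $\tau<\tau_0$. Let $|\cdot|_j$ be a continuous seminorm on $V$ such that $|j(g,v_1)-j(g,v_2)|\le C(1+\|g\|)|v_1-v_2|_j$. By \eqref{jlip} one can always take the norm of $V$. For the contact problem one can take the norm of $L^2(\Gamma_3)$. For a bounded linear operator $P:V\to V^h$, put
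$$\mathcal E_h=\|u_0-u^0\|+\|v_0-v^0\|_H+\|\dot u-P\dot u\|_{\mathbb W}+\Big(\int_0^T|\dot u-P\dot u|_j\,dt\Big)^{1/2}.$$

\begin{theorem}\label{thm:err}
Assume \textbf{H}(1)--\textbf{H}(4), $f\in H^1(I;V^*)$ and \eqref{comp}. There are $\tau_1,C>0$, independent of $V^h$ and $P$, such that for $\tau<\tau_1$ every solution of Problem \ref{FD} satisfies
$$\max_{1\le k\le N}\big(\|u(t_k)-u^k\|+\|\dot u(t_k)-v^k\|_H\big)+\|\dot u-\tilde v_\tau\|_{\mathbb V}\le C(\tau+\mathcal E_h).$$
\end{theorem}
\begin{proof}
By Theorem \ref{thm:main}(c), $v=\dot u$ lies in $H^1(I;V)\cap W^{1,\infty}(I;H)$. Let $\xi=f-\dot v-Au-Bv\in\partial_2j(v,v)$ and
$$R(t,z)=j(v(t),z)-j(v(t),v(t))-\langle\xi(t),z-v(t)\rangle\ge0 .$$
The function $R(t,\cdot)$ is convex, and $|R(t,z_1)-R(t,z_2)|\le C|z_1-z_2|_j$. For $s=t+\ell$ and $w(t)=v(s)-v(t)$, the boundedness of $v$ in $V$ gives
\begin{align*}
R(t,v(s))+R(s,v(t))&=J(v(t),v(s);v(t),v(s))+\langle\xi(s)-\xi(t),w\rangle\\
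&\le-\frac12\frac d{dt}\|w\|_H^2+C\big(\|w\|^2+\|u(s)-u(t)\|^2+\|f(s)-f(t)\|_*^2\big).
\end{align*}
The integral of the right side over $t\in(0,T-\ell)$ is at most $C\ell^2$. Integrating also in $\ell$, we obtain
\begin{equation}\label{breg}
\iint_{|t-s|\le2\tau}R(t,v(s))\,ds\,dt\le C\tau^3 .
\end{equation}

We compare $v^k$ with the averages $y^k=\tau^{-1}\int_{t_{k-1}}^{t_k}v\,dt$, $k\ge1$, and we set $y^0=y^1-v(\tau)+v_0$. Let $\varphi_1$ be the indicator function of $(0,\tau)$, and let $\varphi_k(t)=(1-|t-t_{k-1}|/\tau)^+$ for $k\ge2$. Then
$$\int_I\varphi_k\,dt=\tau,\qquad\sum_k\varphi_k\le2,\qquad\int_I\varphi_k\dot v\,dt=y^k-y^{k-1}.$$
Put $e^k=Py^k-v^k$ and $r_k(t)=\|v(t)-Py^k\|$. Since $R(t,v^k)\ge0$,
$$\langle\dot v+Au+Bv-f,e^k\rangle\le j(v,v^k)-j(v,Py^k)+R(t,Py^k).$$
Combining this with \eqref{scheme} for $z=Py^k$ gives
$$\langle\dot v-\delta v^k+Bv-Bv^k,e^k\rangle\le J(v,v^k;Py^k,v^k)+R(t,Py^k)+\langle f-f^k-Au+Au^k,e^k\rangle .$$
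By \textbf{H}(4), the term $J$ is at most $(\|e^k\|+r_k)(L_j\|e^k\|+C[e^k])$. Using \textbf{H}(1), \textbf{H}(2) and Young's inequality, we get
$$\langle\dot v-\delta v^k,e^k\rangle+m\|e^k\|^2\le C\big(\|e^k\|_H^2+r_k^2+\|u(t)-u^k\|^2+\|f-f^k\|_*^2\big)+R(t,Py^k).$$
Multiply by $\varphi_k$ and integrate in $t$. The first term becomes $(e^k-e^{k-1},e^k)_H+\int_I\varphi_k\langle\dot v-P\dot v,e^k\rangle\,dt$. Also $\|u(t)-u(t_k)\|\le C\tau$ on the support of $\varphi_k$. Hence
\begin{equation}\label{rec}
\|e^k\|_H^2-\|e^{k-1}\|_H^2+m\tau\|e^k\|^2\le C\tau\big(\|e^k\|_H^2+\|u(t_k)-u^k\|^2\big)+Cd_k,
\end{equation}
where
$$d_k=\int_I\varphi_k\Big(\tau^2+r_k^2+\|f-f^k\|_*^2+\|\dot v-P\dot v\|_*^2+R(t,Py^k)\Big)\,dt .$$

We claim that $\sum_kd_k\le C(\tau^2+\mathcal E_h^2)$. For the first four terms, this follows from $r_k\le\|v-y^k\|+\|y^k-Py^k\|$ and the Poincar\'e inequality for $v$ and $f$ on intervals of length at most $2\tau$. For the last term, Jensen's inequality gives
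$$R(t,Py^k)\le\frac1\tau\int_{t_{k-1}}^{t_k}\big(R(t,v(s))+C|v(s)-Pv(s)|_j\big)\,ds,$$
and we use \eqref{breg}.

Since $u(t_k)-u^k=u_0-u^0+\tau\sum_{i=1}^k(y^i-v^i)$, we have
$$\|u(t_k)-u^k\|^2\le C\Big(\mathcal E_h^2+\tau\sum_{i=1}^k\|e^i\|^2\Big).$$
Moreover, $\|v(t_k)-Py^k\|_H\le C(\tau+\mathcal E_h)$ for $0\le k\le N$, because $\dot v\in L^\infty(I;H)$ and $\mathbb W\subset C(I;H)$. In particular $\|e^0\|_H\le C(\tau+\mathcal E_h)$. For small $\tau$, the discrete Gronwall lemma applied to \eqref{rec} gives
$$\max_k\|e^k\|_H^2+\tau\sum_{k=1}^N\|e^k\|^2\le C(\tau^2+\mathcal E_h^2).$$
The theorem follows by the triangle inequality.
\end{proof}

\begin{remark}
(a) For $V^h=V$, $P$ the identity and exact initial values, we have $\mathcal E_h=0$. The Rothe method thus converges with order one. It also follows that $\max_k\|\dot u(t_k)-v^k\|\le C\tau^{1/2}$, so $v_\tau\to\dot u$ in $C(I;V)$.

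(b) Consider the contact problem on a polyhedron, with linear elements on shape regular meshes that resolve $\Gamma_1$. Let $P$ be the Scott--Zhang operator \cite{SZ}, $u^0=Pu_0$ and $v^0=Pv_0$. Then $\|z-Pz\|_H\le Ch\|z\|$, $\|z-Pz\|\le Ch\|z\|_{H^2}$ and $\|z-Pz\|_{L^2(\Gamma)}\le Ch^{3/2}\|z\|_{H^2}$. If $u_0\in H^2(\Omega;\mathbb R^d)$ and $\dot u\in L^2(I;H^2(\Omega;\mathbb R^d))$, the error is therefore $O(\tau+h^{3/4})$. It is $O(\tau+h)$ if the interpolation error on $\Gamma_3$ is $O(h^2)$ in $L^1(I;L^2(\Gamma_3))$. This spatial regularity is an assumption and is not proved here.
\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{ABC} D. Albritton, E. Bru\'e, M. Colombo, Non-uniqueness of Leray solutions of the forced Navier--Stokes equations, \emph{Ann. of Math.} 196 (2022).
\bibitem{Bartosz} K. Bartosz, Hemivariational inequality approach to the dynamic viscoelastic sliding contact problem with wear, \emph{Nonlinear Anal.} 65 (2006).
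\bibitem{BH} F. E. Browder, P. Hess, Nonlinear mappings of monotone type in Banach spaces, \emph{J. Funct. Anal.} 11 (1972).
\bibitem{BEKP} M. Bul\'\i\v cek, F. Ettwein, P. Kaplick\'y, D. Pra\v z\'ak, On uniqueness and time regularity of flows of power-law like non-Newtonian fluids, \emph{Math. Methods Appl. Sci.} 33 (2010).
\bibitem{BKP} M. Bul\'\i\v cek, P. Kaplick\'y, D. Pra\v z\'ak, Time regularity of flows of non-Newtonian fluids with critical power-law growth, arXiv:1802.10053.
\bibitem{CHS} J. Chen, W. Han, M. Sofonea, Numerical analysis of a quasistatic problem of sliding frictional contact with wear, \emph{Methods Appl. Anal.} 7 (2000).
\bibitem{CHX} T. Chen, N.-J. Huang, Y.-B. Xiao, Variational and numerical analysis of a dynamic viscoelastic contact problem with friction and wear, arXiv:1907.05059.
\bibitem{CHMS} C. Ciulcu, T.-V. Hoarau-Mantel, M. Sofonea, Viscoelastic sliding contact problems with wear, \emph{Math. Comput. Modelling} 36 (2002).
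\bibitem{Gris} P. Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.
\bibitem{HMS} W. Han, S. Mig\'orski, M. Sofonea, Analysis of a general dynamic history-dependent variational--hemivariational inequality, \emph{Nonlinear Anal. Real World Appl.} 36 (2017).
\bibitem{Ion} I. R. Ionescu, Viscosity solutions for dynamic problems with slip-rate dependent friction, \emph{Quart. Appl. Math.} 60 (2002).
\bibitem{KS} K. L. Kuttler, M. Shillor, Dynamic contact with normal compliance wear and discontinuous friction coefficient, \emph{SIAM J. Math. Anal.} 34 (2002).
\bibitem{Liu} W. Liu, Existence and uniqueness of solutions to nonlinear evolution equations with locally monotone operators, arXiv:1011.0562.
\bibitem{Mig} S. Mig\'orski, Well-posedness of constrained evolutionary differential variational--hemivariational inequalities with applications, arXiv:2309.06516.
\bibitem{NSV} R. H. Nochetto, G. Savar\'e, C. Verdi, A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations, \emph{Comm. Pure Appl. Math.} 53 (2000).
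\bibitem{Roub} T. Roub\'\i\v cek, \emph{Nonlinear Partial Differential Equations with Applications}, 2nd ed., Birkh\"auser, 2013.
\bibitem{Rulla} J. Rulla, Error analysis for implicit approximations to solutions to Cauchy problems, \emph{SIAM J. Numer. Anal.} 33 (1996).
\bibitem{SZ} L. R. Scott, S. Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions, \emph{Math. Comp.} 54 (1990).
\bibitem{SJK} N. Str\"omberg, L. Johansson, A. Klarbring, Derivation and analysis of a generalized standard model for contact, friction and wear, \emph{Internat. J. Solids Structures} 33 (1996).
\bibitem{TK} N. S. Taki, K. Kumar, Well-posedness of evolutionary differential variational--hemivariational inequalities and applications to frictional contact mechanics, arXiv:2207.12284.
\bibitem{XCHX} H. Xuan, X. Cheng, W. Han, Q. Xiao, Numerical analysis of a dynamic contact problem with history-dependent operators, \emph{Numer. Math. Theory Methods Appl.} 13 (2020).
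\end{thebibliography}
\end{document}
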